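# On Critic-Free KL-Regularized Policy Optimization: A Proof by Running Baselines

Claude

*Autonomous unpublished manuscript*

## Abstract

A language agent trained asynchronously learns from the rollouts of an older policy, often with a single reward per rollout. KL-Regularized Policy Optimization (KLPO; Zhang, 2026) fits a token-level policy mirror descent step to such data. Its main theorem says that the advantages in this objective can be replaced by the terminal reward, either token by token or in one trajectory residual, without changing the gradient. The known proof treats the two replacements separately. For the second, it decomposes the return into advantages and transition noise and cancels five families of cross terms. We derive both from one identity about a single token, which has a two-line proof and holds for any baseline. Choosing the value function as the baseline gives token regression. Choosing the trainer's running prediction of the reward makes the identity telescope and gives sequence regression. The argument recovers the whole theorem, including its exact constants and its validity under random tool outputs, and uses no probability beyond the tower property.

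## 1 Introduction

In asynchronous reinforcement learning (RL), a *sampler* generates trajectories and a different policy, the *trainer*, learns from them. Policy mirror descent (PMD) gives the trainer a natural target: at each history, tilt the sampler toward tokens with high advantage (Lan, 2023). The advantages are not observed, however, and estimating them ordinarily takes a critic.

Building on Bellman Policy Optimization (BPO; Song et al., 2026) and score centering (Marek and Ryabinin, 2026), Zhang (2026) shows that no critic is needed. The advantage-based loss $\mathcal L_{\rm tok}$ differs by explicit constants from two losses built on the terminal reward, token regression $\mathcal L_{\rm TR}$ and sequence regression $\mathcal L_{\rm SR}$. Hence

$$\nabla\mathcal L_{\rm SR}=\nabla\mathcal L_{\rm tok}=\nabla\mathcal L_{\rm TR}.$$

The sequence identity is the harder one. Its residual involves every token and every tool output, and the original proof accounts for the interactions among them.

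We avoid that accounting by subtracting the terms of the trajectory residual one at a time. When token $u$ is reached, everything subtracted so far is already known, so it is just a baseline. A baseline does not affect how much the next term changes the mean squared error. Each token therefore makes the same contribution to all three losses.

The paper makes three contributions.

- **A one-token identity** (Section 3). Subtracting a centered term changes the mean square of the reward, less any baseline, exactly as it changes the mean square of the advantage.
- **One proof for both routes** (Section 4). Two choices of baseline give the two loss identities, and evaluating at the PMD target gives their constants. Appendix A contains the complete proof, which relies on no cited result.
- **Intermediate granularities** (Section 5). Restarting the baseline shows that one residual per segment, such as an agent turn, also gives the same gradient.

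## 2 Background

A rollout starts at a prompt $s_1=x$. At position $u$, the sampler $q$ reads the history $s_u$ and emits a token $a_u$. The next history $s_{u+1}$ records $s_u$, $a_u$, and any tool output that follows. After $T$ tokens the rollout ends with reward $R$. We work under the hypotheses of Zhang (2026, Section 2).

**Assumption 1 (Bounded Episodes).** Each history offers finitely many feasible tokens, and every policy considered is positive on exactly those tokens. The length $T$ is at most a constant $H$, and $R$ is a bounded function of the final history.

**Assumption 2 (One Sampler).** Rollouts are complete and unfiltered, so $a_u$ has conditional law $q(\cdot\mid s_u)$. Every expectation is over these rollouts, whose law does not depend on the trainer.

**Assumption 3 (Deterministic Tools).** The history $s_{u+1}$ is a function of $(s_u,a_u)$.

Only the last claim of Theorem 2 uses Assumption 3. If prompts and tool outputs range over finite sets, all expectations are finite sums. Otherwise we adopt the regularity implicit in the source: log-ratios, scores, and baselines are square-integrable, gradients pass through expectations, and policies that agree at almost every visited history are identified.

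Fix $\beta>0$ and a trainer $\pi$. The sampler's values, advantage, and transition noise are

$$V_u=\mathbb E[R\mid s_u],\qquad Q_u=\mathbb E[R\mid s_u,a_u],\qquad A_u=Q_u-V_u,\qquad \varepsilon_u=V_{u+1}-Q_u.$$

The PMD target is the policy $\pi^+(a_u\mid s_u)\propto q(a_u\mid s_u)e^{A_u/\beta}$. The trainer enters through

$$\ell_u=\log\frac{\pi(a_u\mid s_u)}{q(a_u\mid s_u)},\qquad k_u=\mathrm{KL}\big(q(\cdot\mid s_u)\,\|\,\pi(\cdot\mid s_u)\big)=-\mathbb E[\ell_u\mid s_u].$$

Let $c=c(x)$ be a fixed prompt baseline, possibly zero. The three KLPO losses are

$$\begin{aligned}
\mathcal L_{\rm tok}&=\frac\beta2\,\mathbb E\sum_u\delta_u^2, & \delta_u&=A_u/\beta-\ell_u-k_u,\\
\mathcal L_{\rm TR}&=\frac1{2\beta}\,\mathbb E\sum_u\big(h_u-\mathbb E[h_u\mid s_u]\big)^2, & h_u&=R-\beta\ell_u,\\
\mathcal L_{\rm SR}&=\frac1{2\beta}\,\mathbb E[D^2], & D&=R-c-\beta\sum_u(\ell_u+k_u).
\end{aligned}$$

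For a differentiable family $\pi=\pi_\theta$, the sampler-centered score is $\widetilde g_u=\nabla\ell_u-\mathbb E[\nabla\ell_u\mid s_u]$, where $\nabla=\nabla_\theta$.

We pad every rollout to length $H$ with a forced dummy token. At padded positions $V_u=Q_u=R$ and $\ell_u=k_u=0$, so the padding changes no loss or gradient. All sums then run over $u=1,\dots,H$, and $V_{H+1}=R$.

## 3 Regression with an Arbitrary Baseline

Call a random variable $b_u$ a *baseline* if it is determined by $s_u$. Call $f_u$ *centered* if it is determined by $(s_u,a_u)$ and $\mathbb E[f_u\mid s_u]=0$. Conditioning on $s_u$ gives the baseline rule familiar from REINFORCE (Williams, 1992):

$$\mathbb E[b_uf_u]=0.\tag{1}$$

### 3.1 The Centered Log-Ratio

Define

$$\phi_u=\beta(\ell_u+k_u)=\beta\big(\ell_u-\mathbb E[\ell_u\mid s_u]\big).$$

By their definitions, $\phi_u$, $A_u$, and $\widetilde g_u=\nabla\phi_u/\beta$ are centered. The three residuals are

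$$\beta\delta_u=A_u-\phi_u,\qquad h_u-\mathbb E[h_u\mid s_u]=R-V_u-\phi_u,\qquad D=R-c-\sum_u\phi_u.\tag{2}$$

All three losses thus depend on the trainer only through $\phi$.

### 3.2 Exchanging the Reward for the Advantage

**Lemma 1 (One-Token Identity).** *For every centered $f_u$ and every baseline $b_u$,*

$$\boxed{\ \mathbb E\big[(R-b_u-f_u)^2-(R-b_u)^2\big]=\mathbb E\big[(A_u-f_u)^2-A_u^2\big].\ }\tag{3}$$

Appendix A.1 proves the lemma. The right side does not involve $b_u$, so we may choose the baseline to suit the loss. Token regression calls for $b_u=V_u$. Sequence regression calls for the *running baseline*

$$b_u=c+\sum_{v<u}\phi_v.\tag{4}$$

This is a baseline because $s_u$ records all earlier histories and tokens. With $f_u=\phi_u$ it satisfies $b_u+f_u=b_{u+1}$, so the left side of (3) telescopes. Its dependence on the trainer is harmless: we apply (3) at one fixed policy and differentiate only after the sum has collapsed.

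## 4 Critic-Free Gradients from One Identity

### 4.1 The Main Theorem

The following statement combines three results of Zhang (2026, Section 4): *Critic-Free Token-Regression Gradient*, *Population Equivalence to Exact BPO*, and *Baseline-Free Trajectory Regression*.

**Theorem 2 (Equivalence of the KLPO Losses).** *Let Assumptions 1 and 2 hold.*

**(a) Losses.** *For every trainer,*

$$\boxed{\begin{aligned}
\mathcal L_{\rm TR}&=\mathcal L_{\rm tok}+\frac1{2\beta}\,\mathbb E\sum_u(R-Q_u)^2,\\
\mathcal L_{\rm SR}&=\mathcal L_{\rm tok}+\frac1{2\beta}\,\mathbb E\Big[(V_1-c)^2+\Big(\sum_u\varepsilon_u\Big)^2\Big].
\end{aligned}}$$

**(b) Target.** *In any model class containing $\pi^+$, that policy is the unique minimizer of each of the three losses.*

**(c) Gradients.** *For every differentiable family $\pi_\theta$ and all baselines $b_u$,*

$$\nabla\mathcal L_{\rm tok}=\nabla\mathcal L_{\rm TR}=\nabla\mathcal L_{\rm SR}=-\mathbb E\sum_u(R-\beta\ell_u-b_u)\,\widetilde g_u=-\mathbb E\Big[D\sum_u\widetilde g_u\Big].$$

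**(d) Exact BPO.** *We have $\mathbb E[(\sum_u\delta_u)^2]=\mathbb E\sum_u\delta_u^2$. Under Assumption 3, moreover, every $\varepsilon_u$ vanishes,*

$$\sum_u\delta_u=\frac{R-V_1}{\beta}-\sum_u(\ell_u+k_u)=:\delta_{\rm BPO},\qquad\text{and}\qquad\mathcal L_{\rm tok}=\frac\beta2\,\mathbb E[\delta_{\rm BPO}^2].$$

Appendix A.2 proves the theorem.

### 4.2 Comparison with the Known Proof

The only earlier proof of the full statement that we know is that of Zhang (2026, Appendix E). Table 1 compares the two.

| Claim | Zhang (2026) | This paper |
|---|---|---|
| $\mathcal L_{\rm TR}-\mathcal L_{\rm tok}$ is constant | Split off the continuation noise and cancel its cross term | Lemma 1 with $b_u=V_u$ |
| $\mathcal L_{\rm SR}-\mathcal L_{\rm tok}$ is constant | Decompose the return, then cancel $V_1\delta_u$, $V_1\varepsilon_u$, $\delta_u\delta_v$ for $u\ne v$, $\delta_u\varepsilon_v$ for $u\le v$, and $\delta_u\varepsilon_v$ for $u>v$ | Lemma 1 with baseline (4) |
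| Values of the constants | Read off from the two decompositions | Set $\pi=\pi^+$ and cancel $(V_1-c)\varepsilon_u$ |
| Token gradient formula | Differentiate a conditional variance and move the centering to the score | Differentiate a square in (2) and use (1) |
| Unique minimizer | Specialize the general profiling results | Two centered terms that differ by a baseline are equal |

*Table 1: The steps of the two proofs.*

For the token loss identity taken alone, the original calculation is about as short as ours. The saving is that one calculation now proves the sequence identity too. In particular, we obtain the equality of the three gradients without decomposing the return, introducing transition noise, or distinguishing the order of two positions. The variables $\varepsilon_u$ appear only because the theorem's statement names them.

## 5 Regression over Segments

The running baseline can be restarted. Cut each rollout into consecutive segments $I$ by any rule that decides from $s_u$ whether a new segment begins at $u$. For example, begin one after each tool output. Let $c_u$ be baselines, and suppose that neither they nor the rule depend on the trainer.

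**Corollary 3 (Segment Regression).** *Under Assumptions 1 and 2, the loss*

$$\mathcal L_{\rm seg}=\frac1{2\beta}\,\mathbb E\sum_I\Big(R-c_{\min I}-\beta\sum_{u\in I}(\ell_u+k_u)\Big)^2$$

*differs from $\mathcal L_{\rm tok}$ by a constant independent of the trainer.*

Appendix A.3 proves the corollary. A single segment gives $\mathcal L_{\rm SR}$. One-token segments give $\mathcal L_{\rm TR}$ when $c_u=V_u$, and the terminal-reward token loss of Zhang (2026, Appendix B) for general $c_u$.

## 6 Related Work

**Critic-free policy mirror descent.** Theorem 2 is due to Zhang (2026), and our contribution to it is the proof. Song et al. (2026) derive the optimality condition that we write as $\phi_u=A_u$. They use the martingale property of the summed residuals to identify the minimizer of their trajectory loss under deterministic transitions. Marek and Ryabinin (2026) use the sampler-centered score to cancel drift in off-policy updates.

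**Regressing returns on centered functions.** Direct Advantage Estimation (Pan et al., 2022) regresses the return on a sum of policy-centered functions. Its Theorem 1 identifies the advantage as the minimizer, allowing random transitions. By (2), $\mathcal L_{\rm SR}$ with $c=0$ is that objective, up to scale, with $\phi$ as the advantage model. The sequence case of Theorem 2(b) is therefore in substance their result. The episodic natural actor-critic (Peters and Schaal, 2008) is an earlier linear relative.

**Return decompositions.** Pan and Schölkopf (2024) split the return into an initial value, advantages, and transition noise. Schlaginhaufen and Kamgarpour (2026, Appendix A.4) record the pairwise orthogonality of such increments. Deriving Theorem 2 from these facts amounts to the original route in Table 1.

**Baselines and martingales.** Our ingredients are classical. Equation (1) is the baseline rule of Williams (1992). Telescoping successive squares is a textbook way to compute the second moment of a martingale, and our proof of the first claim of Theorem 2(d) is exactly that computation. The step we have not found in the work above is to treat the partial trajectory prediction as a baseline, which makes both KLPO routes instances of (3).

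## 7 Conclusion

Token regression and sequence regression differ only in the baseline against which each centered log-ratio is fitted. Since the change in mean squared error does not depend on that baseline, both equal the PMD regression loss up to a constant. This one observation gives the critic-free gradients of KLPO, covers random tools with no separate argument, and extends to segments of any length.

## Appendix A: Proofs

### A.1 The One-Token Identity

*Proof of Lemma 1.* The right side of (3) minus the left side is

$$2\,\mathbb E[(R-A_u-b_u)f_u]=2\,\mathbb E[(V_u-b_u)f_u]=0.$$

The first equality conditions on $(s_u,a_u)$, which replaces $R$ by $Q_u$. The second is (1). ∎

### A.2 Equivalence of the Three Losses

*Proof of Theorem 2.* Sum (3) over $u$ with $f_u=\phi_u$, first with $b_u=V_u$ and then with the running baseline (4). In the second case the left side telescopes to $\mathbb E[D^2-(R-c)^2]$. By (2),

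$$2\beta\mathcal L_{\rm TR}-\mathbb E\sum_u(R-V_u)^2\;=\;2\beta\mathcal L_{\rm tok}-\mathbb E\sum_uA_u^2\;=\;2\beta\mathcal L_{\rm SR}-\mathbb E[(R-c)^2].\tag{5}$$

None of the subtracted terms involves $\pi$. The three losses therefore differ by constants over all policies, inside or outside the model class.

**Target (b).** Since $\phi_u$ and $A_u$ are centered, they agree at a history exactly when their difference does not depend on the token. This says that $\beta\ell_u-A_u$ does not depend on the token, that is, $\pi=\pi^+$ at that history. So the nonnegative loss $\mathcal L_{\rm tok}$ vanishes exactly at $\pi^+$, and (5) gives (b).

**Losses (a).** Evaluate the constants at $\pi=\pi^+$, where $\phi_u=A_u$ and $\mathcal L_{\rm tok}=0$. The token-regression residual in (2) becomes $R-Q_u$, which gives the first identity. Since $A_u+\varepsilon_u=V_{u+1}-V_u$,

$$R-\sum_uA_u=V_1+\sum_u\varepsilon_u,\tag{6}$$

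so $D$ becomes $(V_1-c)+\sum_u\varepsilon_u$. Its square has no expected cross term, because $V_1-c$ is a function of $x$ and $\mathbb E[\varepsilon_u\mid x]=V_1-V_1=0$. This gives the second identity.

**Gradients (c).** The three gradients agree by (5). Differentiating the squares of the residuals (2), with $\nabla\phi_u=\beta\widetilde g_u$, gives

$$\nabla\mathcal L_{\rm TR}=-\mathbb E\sum_u\big(R-\beta\ell_u-(V_u+\beta k_u)\big)\widetilde g_u,\qquad\nabla\mathcal L_{\rm SR}=-\mathbb E\Big[D\sum_u\widetilde g_u\Big].$$

Since $\widetilde g_u$ is centered, (1) lets us replace the baseline $V_u+\beta k_u$ by any $b_u$.

**Exact BPO (d).** The residual $\delta_u$ is centered and $S_u=\sum_{v<u}\delta_v$ is a baseline, so (1) gives $\mathbb E[S_{u+1}^2-S_u^2]=\mathbb E[\delta_u^2]$. Summing over $u$ proves the first claim. Under Assumption 3, $s_{u+1}$ and $(s_u,a_u)$ determine each other, so $V_{u+1}=Q_u$ and $\varepsilon_u=0$. Then (6) reads $\sum_uA_u=R-V_1$. Hence $\sum_u\delta_u=\delta_{\rm BPO}$, and the first claim gives the formula for $\mathcal L_{\rm tok}$. ∎

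### A.3 Segment Regression

*Proof of Corollary 3.* Let $m(u)$ be the first position of the segment containing $u$. It is determined by $s_u$, so $b_u=c_{m(u)}+\sum_{m(u)\le v<u}\phi_v$ is a baseline. Sum (3) over $u$ with $f_u=\phi_u$. On every rollout the left side telescopes within each segment, giving

$$2\beta\mathcal L_{\rm seg}-\mathbb E\sum_I(R-c_{\min I})^2=2\beta\mathcal L_{\rm tok}-\mathbb E\sum_uA_u^2.$$

Neither subtracted term depends on the trainer. ∎
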